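# The standard deviation of the optimal cost as the stability constant of stagewise independent multistage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the constant in the quantitative stability of a multistage stochastic linear program really is. We assume independent stages with continuous densities, costs and constraints driven by different coordinates of the $s$-dimensional noise, finite recourse functions, and existence of optimal policies. We introduce a calm modification that averages a policy instead of projecting it and does not depend on the program. For sufficiently small nonanticipative perturbations, the optimal value then changes by at most $O(s^2)$ times a weighted $L_2$ distance times the larger of the standard deviations of the original and perturbed optimal costs. No factor involving the horizon or a Hoffman constant appears. Under a growth condition and a weighted Poincaré inequality, the calmness modulus of every such program equals the largest standard deviation of an optimal cost, up to factors depending only on $s$ and the Poincaré constant. We also treat finite stagewise independent trees and give two examples.

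**Keywords:** Multistage stochastic programming; Calm modification; Calmness modulus; Quantitative stability

## 1. Introduction

Let $\xi=(\xi_t)_{t=1}^T$ be an integrable process in $\mathbb R^s$ with $\xi_1$ deterministic. Write $\xi^t=(\xi_1,\dots,\xi_t)$ and let $\mathcal F_t$ be the $\sigma$-field it generates. We study the program

$$
v(\xi)=\inf_{x\in\mathcal D(\xi)}\mathbb E F(x,\xi),\qquad F(x,\xi)=\sum_{t=1}^T\langle c_t(\xi_t),x_t\rangle. \tag{1}
$$

The set $\mathcal D(\xi)$ consists of the Borel policies $x_t=x_t(\xi^t)$ with integrable decisions and stage costs such that $x_1\in X_1$ and, almost surely for $t\ge2$,

$$
x_t\in D_t(x_{t-1},\xi_t):=\{y\in X_t: A_ty+B_t(\xi_t)x_{t-1}=h_t(\xi_t)\}. \tag{2}
$$

Here the $X_t\subseteq\mathbb R^n$ are polyhedra and $c_t,B_t,h_t$ are affine. We denote the standard deviation of $F(x,\xi)$ by $\sigma(x,\xi)$.

Heitsch et al. [6] bounded the change of $v$ by an $L_r$ distance plus a filtration distance. Küchler [8] removed the latter for nonanticipative approximations, assuming continuity of the conditional distributions. His tool, the calm modification, restores feasibility by projecting a policy onto (2) stage by stage. Jiang and Chen [7] work with two such modifications, called class I and class II. Each projection may multiply the previous error by a Hoffman constant times $\max\{1,\|\xi_t\|\}$, so the resulting constants are in general exponential in $T$. The nested distance bounds [11,12] and the recent estimates of [14] also rely on Lipschitz constants of the program. Bartl and Wiesel [1] obtained the exact first-order sensitivity, as a norm of conditional gradients, for smooth strongly convex costs and a fixed feasible set.

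This leaves two questions. Is there a calm modification that does not look at the program at all? And which feature of a given program determines its true stability constant? We answer both for stagewise independent processes. Such a modification exists (Definition 2.1), and it leads to a stability bound whose only program-dependent factor is the standard deviation of the optimal cost (Theorem 2.6). Under two further hypotheses, this is the correct order of the calmness modulus for each individual program (Theorem 2.7). The approximations may depend on the whole history and may change the filtration. We do not treat general interstage dependence of $\xi$ itself.

Two known ideas lie behind the construction. Averaging policies over mean-preserving spreads underlies the barycentric bounds of Frauendorfer [4] and Kuhn [9]. The standard deviation is known to govern the sensitivity to *reweighting* a distribution [5,10]. An approximation, however, moves the scenarios, and its law is usually singular. The new point is that it can be spread, stage by stage, into a reweighting of the original law whose size has the order of the approximation error.

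Below, $C$ denotes absolute constants, and unmarked sums run over $t=2,\dots,T$. The law of $\xi_t$ is $\mu_t$, and $\|\cdot\|_2$ is the norm of $L_2(\mu_t)$. We drop the index $t$ when the stage is fixed. The following two assumptions hold throughout.

**Assumption 1.** The vectors $\xi_2,\dots,\xi_T$ are independent. Each $\xi_t$ has a density $p_t$ that is positive and continuous on an open set $O_t$ of probability one. Its coordinates split into two blocks, $\xi_t=(\alpha_t,\beta_t)$, such that $c_t$ depends only on $\alpha_t$, while $B_t,h_t$ depend only on $\beta_t$.

The blocks may be dependent, and either may be empty. Autoregressive right-hand sides are covered in the usual way, by enlarging $x_t$ and taking $\xi$ to be the innovations.

Put $\mathcal Q_{T+1}=0$ and

$$
Q_t(x,z)=\inf_{y\in D_t(x,z)}\{\langle c_t(z),y\rangle+\mathcal Q_{t+1}(y)\},\qquad \mathcal Q_t(x)=\mathbb E Q_t(x,\xi_t), \tag{3}
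$$

where the first-stage infimum is over $X_1$.

**Assumption 2.** For $t\ge2$ and $x\in X_{t-1}$, the function $Q_t(x,\cdot)$ is finite on $O_t$ and $\mu_t$-integrable. Some policy in $\mathcal D(\xi)$ attains all infima in (3) almost surely.

**Remark 1.1.** Call a finite Borel function on $O_t$ a *saddle function* if it is concave in $\alpha$ and convex in $\beta$ on every box in $O_t$. By backward induction, $\mathcal Q_t$ is convex and $Q_t(x,\cdot)$ is a saddle function. The function $Q_t$ is Borel, because finite convex functions on polyhedra are upper semicontinuous [13, Theorem 10.2] and $D_t$ is continuous.

Backward induction also shows that the conditional expected cost of any policy from stage $t$ on, given $\mathcal F_{t-1}$, is at least $\mathcal Q_t(x_{t-1})$. Hence a policy is optimal exactly when it attains all infima in (3) almost surely. For an optimal $x^*$, define

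$$
\psi_t(\xi^{t-1},z)=Q_t(x^*_{t-1},z)-\mathcal Q_t(x^*_{t-1}),\qquad \sigma_t(\xi^{t-1})=\|\psi_t(\xi^{t-1},\cdot)\|_2 .
$$

The $\psi_t(\xi^t)$ are the martingale differences of the total cost, so

$$
F(x^*,\xi)=v(\xi)+\sum_t\psi_t(\xi^t),\qquad \sigma(x^*,\xi)^2=\sum_t\mathbb E\,\sigma_t(\xi^{t-1})^2. \tag{4}
$$

We measure a displacement in units of the length over which the density varies.

**Definition 1.2 (Scale).** For a continuous $w:O\to(0,\infty)^s$, let

$$
|q|_z=\max_i|q_i|/w_i(z),\qquad R(z)=\{y:|y-z|_z\le4s\}.
$$

We call $w$ a *scale* for $p$ if, whenever $z\in O$ and $y\in R(z)$,

$$
y\in O,\qquad \frac12\le\frac{p(y)}{p(z)}\le2,\qquad 2^{-1/s}\le\frac{w_i(y)}{w_i(z)}\le2^{1/s}\quad(1\le i\le s). \tag{5}
$$

The scale has *Poincaré constant* $C_P$ if every integrable, locally Lipschitz $\phi$ on $O$ satisfies

$$
\operatorname{Var}_\mu\phi\le C_P^2\int\sum_i(w_i\partial_i\phi)^2\,d\mu. \tag{6}
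$$

**Proposition 1.3.** (i) *Every density in Assumption 1 has a scale.*

(ii) *Suppose the coordinates are independent. Let the $i$th have distribution function $G_i$ and a positive, locally Lipschitz density $g_i$ on an open interval. Put $W_i=\min\{G_i,1-G_i\}/g_i$ and assume $W_i|g_i'|\le\kappa g_i$ almost everywhere. Then*

$$
w_i(z)=\frac{W_i(z_i)}{16(1+\kappa)s^2}
$$

*is a scale with $C_P=32(1+\kappa)s^2$. Log-concave $g_i$ satisfy the assumption with $\kappa=1$.*

**Proof.** (i) Let $r(z)$ be the supremum of the $\rho\le1$ such that the cube of half-width $\rho$ about $z$ lies in $O$ and $\max p\le2\min p$ on it. Then $r$ is positive and 1-Lipschitz in the maximum norm. Take $w_i=r/(8s^2)$, and note that $1\pm1/(2s)\in[2^{-1/s},2^{1/s}]$.

(ii) Drop the index $i$. We have $|W'|\le1+\kappa$. On the part of the interval where $|y-z|\le W(z)/(4(1+\kappa)s)$, it follows that $|W(y)/W(z)-1|\le1/(4s)$. There the logarithmic derivatives of $g$ and of $\min\{G,1-G\}$ are bounded in modulus by $2\kappa/W(z)$ and $2/W(z)$. The second bound shows that no endpoint of the interval is reached. The first gives $|\log(g(y)/g(z))|\le1/(2s)$. This proves (5).

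Hardy's inequality states that $\int_0^a\Psi^2\le4\int_0^a u^2\Psi'(u)^2du$ if $\Psi(a)=0$. Applied to $\phi\circ G^{-1}-\phi(G^{-1}(1/2))$ on both halves of $(0,1)$, it gives $\operatorname{Var}\phi\le4\int(W\phi')^2g$. The Efron–Stein inequality, applied to truncations of $\phi$, yields (6).

Finally, a log-concave $g$ lies below its tangent exponentials. Integration gives $G\le g^2/g'$ where $g'>0$, and $1-G\le g^2/|g'|$ where $g'<0$. ∎

The condition in (ii) is that of Csörgő and Révész [2]. The function $W$ is constant for the Laplace law, has order $1/(1+|z|)$ for the standard normal law, and is the distance to the nearer endpoint for a uniform law.

We now fix a scale for each stage and write $U\phi(z)$ for the Lebesgue average of $\phi$ over $R(z)$. Our approximations are those of [7,8], except that we require values in $O_t$ and only first moments.

**Definition 1.4 (Approximation).** An *approximation* of $\xi$ is an integrable process with $\tilde\xi_1=\xi_1$ and $\tilde\xi_t=f_t(\xi^t)\in O_t$ for Borel maps $f_t$. Put

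$$
\lambda_t=\min\{1,|\tilde\xi_t-\xi_t|_{\xi_t}\},\qquad \bar\epsilon_t^{\,2}=\operatorname{ess\,sup}\mathbb E[\lambda_t^2\mid\mathcal F_{t-1}],
$$

$$
d^2=\sum_t\mathbb E\lambda_t^2,\qquad \bar d^{\,2}=\sum_t\bar\epsilon_t^{\,2},\qquad d_\infty=\max_t\operatorname{ess\,sup}\lambda_t .
$$

For $\gamma\ge49$, the approximation is *$\gamma$-dominated* if, for each $t$ and almost every $\xi^{t-1}$,

$$
\int U\phi(f_t(\xi^{t-1},z))\,\mu_t(dz)\le\gamma\int\phi\,d\mu_t\qquad\text{for all Borel }\phi\ge0 .
$$

Our bounds are linear in the weighted $L_2$ distance $d$. The quantities $\bar d$ and $d_\infty$ only specify where they apply, and $d\le\bar d\le\sqrt T\,d_\infty$. Domination means that no box receives a disproportionate mass. By Lemma 2.2 below, it holds with $\gamma=49$ whenever $d_\infty<1$.

## 2. Main results

Let $\tilde\xi$ be a dominated approximation. Put $y_t=\xi_t+(\tilde\xi_t-\xi_t)/\lambda_t$, with $y_t=\xi_t$ if $\lambda_t=0$. Then

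$$
\tilde\xi_t=(1-\lambda_t)\xi_t+\lambda_ty_t, \tag{7}
$$

so a small displacement is written as the mean of a rare jump. We have $|y_t-\xi_t|_{\xi_t}\le1$ if $\lambda_t<1$, and $y_t=\tilde\xi_t$ if $\lambda_t=1$.

**Definition 2.1 (Class III calm modification).** On an extension of the probability space, let $\eta_1=\xi_1$ and let $\eta_2,\dots,\eta_T$ be conditionally independent given $\tilde\xi$, with conditional laws

$$
\mathbb E[\phi(\eta_t)\mid\tilde\xi]=\mathbb E\big[(1-\lambda_t)\phi(\xi_t)+\lambda_tU\phi(y_t)\mid\tilde\xi^t\big].
$$

The *class III calm modification* of $x\in\mathcal D(\xi)$ is

$$
\bar x_t=\mathbb E[x_t(\eta^t)\mid\tilde\xi],\qquad t=1,\dots,T.
$$

The map $x\mapsto\bar x$ is linear and involves none of $A_t,B_t,c_t,h_t,X_t$. We need two lemmas to analyze it.

**Lemma 2.2.** *If $g:O\to O$ is Borel and $|g(z)-z|_z\le1$, then $\int U\phi(g(z))\,\mu(dz)\le49\int\phi\,d\mu$ for $\phi\ge0$. In particular, $U$ has norm at most $49$ on $L_1(\mu)$ and at most $7$ on $L_2(\mu)$.*

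**Proof.** The left-hand side integrates $\phi$ against the Lebesgue density

$$
u\mapsto\int \frac{\mathbf 1\{u\in R(g(z))\}}{\operatorname{vol}R(g(z))}\,p(z)\,dz .
$$

If $u\in R(g(z))$, then (5) gives $p(z)\le4p(u)$, $\operatorname{vol}R(g(z))\ge\frac12\operatorname{vol}R(u)$ and $|z-u|_u\le4^{1/s}(4s+1)$. The last inequality confines $z$ to a set of volume $4(1+\frac1{4s})^s\operatorname{vol}R(u)\le6\operatorname{vol}R(u)$. So the density is at most $48p(u)$. The operator bounds follow by taking $g(z)=z$ and using $(U\phi)^2\le U(\phi^2)$. ∎

The second lemma extends a classical estimate for convex functions [3, Section 6.3]. From now on, $K=48s$.

**Lemma 2.3.** *Let $\psi$ be a saddle function and $I=U|\psi|(z)$. Then $|\psi(z)|\le KI$, and $\psi$ is $KI$-Lipschitz with respect to $|\cdot|_z$ on $\{y:|y-z|_z\le1\}$.*

**Proof.** Translate and rescale so that $z=0$ and $R(z)=[-1,1]^s$. Put $\theta=1-1/(2s)$, so that $\theta^s\ge1/2$, and let $(a,b)$ be uniform on $[-\theta,\theta]^s$. If $|(\alpha,\beta)|_z\le2$, convexity in $\beta$ and then concavity in $\alpha$ give

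$$
\psi(\alpha,\beta)\le\mathbb E\psi(\alpha,\beta+b)\le2s\,\mathbb E\big[\psi(\alpha+\theta a,\beta+b)-\theta\psi(\alpha+a,\beta+b)\big].
$$

The two random points on the right have densities at most $4$ and $2$ with respect to the uniform law on $R(z)$. Hence $\psi(\alpha,\beta)\le12sI$. The same argument applies to $-\psi$ with the blocks exchanged, so $|\psi|\le12sI$ on the ball of radius 2.

A convex or concave function bounded in modulus by $M$ on a ball of radius 2 is $2M$-Lipschitz on the concentric unit ball. Changing the two blocks in turn gives the constant $48sI$. ∎

**Proposition 2.4.** *Let $\tilde\xi$ be $\gamma$-dominated. Let $\mathcal G_t$ be generated by $(\tilde\xi^t,\eta^t)$, and put $\epsilon_t^2=\mathbb E[\lambda_t^2\mid\tilde\xi^{t-1}]$.*

(i) *Given $\mathcal G_{t-1}$, the vector $\eta_t$ has a $\mu_t$-density that is at most $1+2\gamma$ and lies within $2\sqrt\gamma\,\epsilon_t$ of $1$ in $L_2(\mu_t)$.*

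(ii) *For every $x\in\mathcal D(\xi)$, the decision $\bar x_t$ is an integrable function of $\tilde\xi^t$, and $\bar x_t\in D_t(\bar x_{t-1},\tilde\xi_t)$ almost surely.*

**Proof.** Given $\tilde\xi^{t-1}$, the history $\eta^{t-1}$ is independent of $(\tilde\xi_t,\eta_t)$. Thus, for $H\ge0$,

$$
\mathbb E[H(\tilde\xi_t,\eta_t)\mid\mathcal G_{t-1}]=\mathbb E\big[(1-\lambda_t)H(\tilde\xi_t,\xi_t)+\lambda_tU[H(\tilde\xi_t,\cdot)](y_t)\mid\tilde\xi^{t-1}\big]. \tag{8}
$$

This is an identity of conditional laws, so $H$ may contain $\eta^{t-1}$ as a frozen parameter. Lemma 2.2 on $\{\lambda_t<1\}$ and domination on $\{\lambda_t=1\}$ give

$$
\mathbb E[U\phi(y_t)\mid\tilde\xi^{t-1}]\le2\gamma\int\phi\,d\mu_t\qquad(\phi\ge0). \tag{9}
$$

Since $\xi_t$ is independent of $\tilde\xi^{t-1}$, the density bound follows. By (8), (9) and the Cauchy–Schwarz inequality, every $\phi\in L_2(\mu_t)$ satisfies

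$$
\Big|\mathbb E[\phi(\eta_t)\mid\mathcal G_{t-1}]-\int\phi\,d\mu_t\Big|=\big|\mathbb E[\lambda_t(U\phi(y_t)-\phi(\xi_t))\mid\tilde\xi^{t-1}]\big|\le(1+\sqrt{2\gamma})\,\epsilon_t\|\phi\|_2 .
$$

This proves (i).

By (i), the law of $\eta$ has a bounded density with respect to that of $\xi$. Hence $x_t(\eta^t)$ is integrable, lies in $X_t$, and satisfies

$$
A_tx_t(\eta^t)+B_t(\eta_t)x_{t-1}(\eta^{t-1})=h_t(\eta_t)\quad\text{a.s.}
$$

Take conditional expectations given $\tilde\xi$. The product term factorizes by conditional independence, and $\mathbb E[\eta_t\mid\tilde\xi]=\tilde\xi_t$ by (7). As $X_t$ is closed and convex, we obtain $\bar x_t\in D_t(\bar x_{t-1},\tilde\xi_t)$. The conditional law of $\eta^t$ depends only on $\tilde\xi^t$, and therefore so does $\bar x_t$. ∎

We next bound the cost of the modified optimal policy.

**Theorem 2.5.** *Let $\tilde\xi$ be $\gamma$-dominated with $\bar d\le1/(2\sqrt\gamma)$. Let $x^*$ be optimal for $\xi$ with $\sigma(x^*,\xi)<\infty$. Then its class III calm modification $\bar x$ belongs to $\mathcal D(\tilde\xi)$, and*

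$$
v(\tilde\xi)\le\mathbb EF(\bar x,\tilde\xi)\le v(\xi)+Cs^2\sqrt\gamma\;\sigma(x^*,\xi)\,d .
$$

**Proof.** Put $x'_t=x^*_t(\eta^t)$ and $r_t=\langle c_t(\tilde\xi_t)-c_t(\eta_t),x'_t\rangle$. Almost sure statements about $\xi$ also hold for $\eta$, so (4) gives

$$
F(x',\tilde\xi)=v(\xi)+\sum_t\big(\psi_t(\eta^t)+r_t\big). \tag{10}
$$

Freeze $\eta^{t-1}$ and write $\psi=\psi_t(\eta^{t-1},\cdot)$. Since $\int\psi\,d\mu_t=0$, Proposition 2.4(i) yields

$$
\mathbb E[\psi(\eta_t)\mid\mathcal G_{t-1}]\le2\sqrt\gamma\,\epsilon_t\,\sigma_t(\eta^{t-1}).
$$

To bound $r_t$, consider the linear form $\ell(q)=\langle c_t(\eta_t+q)-c_t(\eta_t),x'_t\rangle$, which depends only on the $\alpha$-block of $q$. The decision $x'_t$ is optimal at $\eta_t$ and stays feasible when only $\alpha$ changes. Thus $\ell(q)\ge\psi(\eta_t+q)-\psi(\eta_t)$ for small $q$ with zero $\beta$-block. Lemma 2.3 and the linearity of $\ell$ imply

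$$
|r_t|\le K\,|\tilde\xi_t-\eta_t|_{\eta_t}\,U|\psi|(\eta_t).
$$

We insert this in (8). We have $(1-\lambda_t)|\tilde\xi_t-\xi_t|_{\xi_t}\le\lambda_t$. For $u\in R(y_t)$, (5) gives $|\tilde\xi_t-u|_u\le|\tilde\xi_t-y_t|_u+|y_t-u|_u\le4+8s\le12s$. Hence, by (9) and Lemma 2.2,

$$
\begin{aligned}
\mathbb E[|r_t|\mid\mathcal G_{t-1}]&\le K\,\mathbb E\big[\lambda_tU|\psi|(\xi_t)+12s\,\lambda_tU(U|\psi|)(y_t)\mid\tilde\xi^{t-1}\big]\\
&\le7K(1+12s\sqrt{2\gamma})\,\epsilon_t\,\sigma_t(\eta^{t-1}).
\end{aligned}
$$

In particular $\langle c_t(\tilde\xi_t),x'_t\rangle$ is integrable. Its conditional expectation given $\tilde\xi$ is $\langle c_t(\tilde\xi_t),\bar x_t\rangle$, so $\bar x\in\mathcal D(\tilde\xi)$ and $\mathbb EF(\bar x,\tilde\xi)=\mathbb EF(x',\tilde\xi)$.

It remains to sum over the stages without a loss in $T$. Define $e_t(\eta^{t-1})=\mathbb E[\epsilon_t\mid\eta^{t-1}]$, in a version bounded by $\bar\epsilon_t$. Let $Z_t$ be the density of the law of $\eta^t$ with respect to that of $\xi^t$. From here on, evaluate $e_t,\sigma_t,Z_t$ along $\xi$, and put $a_t=\sum_{j=2}^t\mathbb E[Z_{j-1}^2e_j^2]$, $a_1=0$. By (10), the Cauchy–Schwarz inequality and (4),

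$$
\mathbb EF(\bar x,\tilde\xi)-v(\xi)\le Cs^2\sqrt\gamma\sum_t\mathbb E[Z_{t-1}e_t\sigma_t]\le Cs^2\sqrt{\gamma\,a_T}\;\sigma(x^*,\xi).
$$

Averaging Proposition 2.4(i) shows that the density of $\eta_t$ given $\eta^{t-1}$ lies within $2\sqrt\gamma\,e_t$ of $1$ in $L_2(\mu_t)$. The martingale $(Z_t)$ has orthogonal increments, so $\operatorname{Var}Z_t\le4\gamma a_t$. Also $\mathbb E[Z_{t-1}e_t^2]\le\mathbb E\epsilon_t^2=\mathbb E\lambda_t^2$. Using $Z^2\le2Z+(Z-1)^2$, we get

$$
a_t\le(1+4\gamma\bar\epsilon_t^{\,2})\,a_{t-1}+2\,\mathbb E\lambda_t^2 .
$$

Therefore $a_T\le2\exp(4\gamma\bar d^{\,2})d^2\le6d^2$. ∎

For uniformly small displacements, the reverse estimate holds too.

**Theorem 2.6.** *Let $\max\{\bar d,d_\infty\}\le1/(147K)$. Every $\tilde x\in\mathcal D(\tilde\xi)$ with $\sigma(\tilde x,\tilde\xi)<\infty$ satisfies*

$$
v(\xi)\le\mathbb EF(\tilde x,\tilde\xi)+Cs\,\sigma(\tilde x,\tilde\xi)\,d. \tag{11}
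$$

*Consequently, if $x^*$ and $\tilde x$ are optimal for $\xi$ and $\tilde\xi$ and their costs have finite variance, then*

$$
|v(\tilde\xi)-v(\xi)|\le Cs^2\max\{\sigma(x^*,\xi),\sigma(\tilde x,\tilde\xi)\}\,d. \tag{12}
$$

**Proof.** Fix $t$ and $\xi^{t-1}$, and regard $f=f_t$ and $\lambda=\lambda_t$ as functions of $\xi_t$. Put $\psi=Q_t(\tilde x_{t-1},\cdot)$ and $\Delta=|\psi\circ f-\psi|$. By Lemma 2.2, the positive operator $S\phi=K\lambda\,U\phi$ has norm at most $1/3$ on both $L_1(\mu)$ and $L_2(\mu)$. Lemma 2.3 gives $\Delta\le S|\psi|$, so $\psi\circ f$ is integrable.

Let $m=\int\psi\circ f\,d\mu$ and $\varphi=\psi\circ f-m$. Lemma 2.3, applied to $\psi-m$, gives

$$
\Delta\le S|\psi-m|\le S|\varphi|+S\Delta .
$$

Iterating and integrating, we obtain

$$
\int\Delta\,d\mu\le\int k|\varphi|\,d\mu,\qquad k=\sum_{j\ge1}(S^*)^j1,
$$

where adjoints are taken with respect to $\mu$. Since $S^*$ has norm at most $1/3$ on $L_\infty$, we have $0\le k\le1/2$. Since $S^*1=KU^*\lambda$, we also have $\|k\|_2\le11K\|\lambda\|_2$. Set

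$$
\zeta_t=1+k\operatorname{sgn}\varphi-\int k\operatorname{sgn}\varphi\,d\mu .
$$

This is a measurable function of $\xi^t$ with $0\le\zeta_t\le2$, $\int\zeta_t\,d\mu=1$ and $\|\zeta_t-1\|_2\le11K\|\lambda\|_2$. Moreover,

$$
\int\zeta_t\,(\psi\circ f)\,d\mu=m+\int k|\varphi|\,d\mu\ge\int\psi\,d\mu .
$$

As $\tilde x_t\in D_t(\tilde x_{t-1},\tilde\xi_t)$ and $\zeta_t\ge0$, it follows that

$$
\mathcal Q_t(\tilde x_{t-1})\le\mathbb E\big[\zeta_t\big(\langle c_t(\tilde\xi_t),\tilde x_t\rangle+\mathcal Q_{t+1}(\tilde x_t)\big)\mid\mathcal F_{t-1}\big].
$$

Put $Z_t=\zeta_2\cdots\zeta_t$. Backward induction gives

$$
v(\xi)\le\mathbb E[Z_TF(\tilde x,\tilde\xi)]\le\mathbb EF(\tilde x,\tilde\xi)+\sigma(\tilde x,\tilde\xi)\sqrt{\operatorname{Var}Z_T}.
$$

With $b=2(11K)^2$, the inequality $Z^2\le2+2(Z-1)^2$ yields

$$
\operatorname{Var}Z_t\le(1+b\,\bar\epsilon_t^{\,2})\operatorname{Var}Z_{t-1}+b\,\mathbb E\lambda_t^2 .
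$$

So $\operatorname{Var}Z_T\le b\exp(b\bar d^{\,2})d^2\le2bd^2$, which proves (11). Combining (11) with Theorem 2.5 for $\gamma=49$ gives (12). ∎

We now show that the standard deviation is the right constant for each program separately. Define

$$
\operatorname{clm}v(\xi)=\limsup_{0<d_\infty\to0}\frac{|v(\tilde\xi)-v(\xi)|}{d},\qquad \sigma^*=\sup\{\sigma(x^*,\xi):x^*\text{ optimal}\},
$$

where the upper limit runs over approximations. For the upper bound we use a qualitative growth condition.

**(G)** There is a square-integrable $\Theta$ such that every approximation with sufficiently small $d_\infty$ has an optimal policy $\tilde x$ with $(1+\|\tilde\xi\|)\|\tilde x\|\le\Theta$ almost surely.

The scales of Proposition 1.3 grow at most linearly. For them, (G) holds if $\xi\in L_{2T}$ and the growth condition [7, Assumption 2] holds uniformly near $\xi$. The size of $\Theta$ does not enter the result.

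**Theorem 2.7.** *If all scales have Poincaré constant $C_P$ and* (G) *holds, then*

$$
\frac{\sigma^*}{C_P}\le\operatorname{clm}v(\xi)\le Cs^2\sigma^* .
$$

*The first inequality does not need* (G), *and the second does not need* (6). *For independent log-concave coordinates and the scale of Proposition 1.3*(ii), *one may take $C_P=64s^2$.*

**Proof.** For the lower bound we perturb in a gradient direction, as in [1]. Fix an optimal $x^*$. Take $u_t\in C_c^\infty(O_2\times\dots\times O_t;\mathbb R^s)$ with

$$
\sum_t\mathbb E\sum_i\big(u_{t,i}(\xi^t)/w_{t,i}(\xi_t)\big)^2=1, \tag{13}
$$

and let $\Phi_\tau(\xi)_t=\xi_t-\tau u_t(\xi^t)$. For small $\tau>0$ this is an approximation with $0<d\le\tau$ and $d_\infty=O(\tau)$.

For each fixed past, $z\mapsto z-\tau u_t(\xi^{t-1},z)$ is a diffeomorphism equal to the identity outside a compact subset of $O_t$. So $\Phi_\tau$ acts as a diffeomorphism on histories of each length. By (5) and the change of variables formula, the law of $\Phi_\tau(\xi^t)$ has a density $\rho_{\tau,t}$ with respect to that of $\xi^t$ which is bounded uniformly in small $\tau$ and tends to 1 pointwise. Hence $x^*\circ\Phi_\tau$ is feasible for $\Phi_\tau(\xi)$, and (4) gives

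$$
v(\Phi_\tau(\xi))-v(\xi)\le\sum_t\mathbb E\,\psi_t(\Phi_\tau(\xi^t)).
$$

Change variables in the past, write $\pi=\xi^{t-1}$, and use $\int\psi_t(\pi,\cdot)\,d\mu_t=0$. The $t$th term becomes

$$
\mathbb E\Big[\rho_{\tau,t-1}(\pi)\Big(\psi_t\big(\pi,\xi_t-\tau u_t(\Phi_\tau^{-1}\pi,\xi_t)\big)-\psi_t(\pi,\xi_t)\Big)\Big].
$$

By Lemma 2.3, $\psi_t(\pi,\cdot)$ is locally Lipschitz, and the integrand divided by $\tau$ is bounded by a multiple of $U|\psi_t(\pi,\cdot)|(\xi_t)$. This bound is integrable by Lemma 2.2. Rademacher's theorem and dominated convergence show that the term divided by $\tau$ tends to $-\mathbb E\langle\nabla_z\psi_t,u_t\rangle$. Thus

$$
\operatorname{clm}v(\xi)\ge\sum_t\mathbb E\langle\nabla_z\psi_t,u_t\rangle .
$$

Take the supremum over (13), and apply (6) and (4):

$$
\operatorname{clm}v(\xi)\ge\Big(\sum_t\mathbb E\sum_i(w_{t,i}\,\partial_{z_i}\psi_t)^2\Big)^{1/2}\ge\frac{\sigma(x^*,\xi)}{C_P}.
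$$

For the upper bound, assume $\sigma^*<\infty$. Take approximations $\xi^{(k)}$ with $d_\infty\to0$ and optimal policies $x^{(k)}$ as in (G). Their costs are bounded by a multiple of $\Theta$, so $v(\xi^{(k)})\to v(\xi)$ by (12). Again by (12), it suffices to show that

$$
\limsup_k\sigma(x^{(k)},\xi^{(k)})\le\sigma^* .
$$

Pass to a subsequence that attains this upper limit and along which $(\xi,x^{(k)})$ converges in law, say to $(\xi,x)$. Since $\xi^{(k)}\to\xi$ almost surely, the limit satisfies the constraints. By (G), its decisions and stage costs are integrable, and the first two moments of the total cost converge. In particular $\mathbb EF(x,\xi)=v(\xi)$.

Independence is preserved under convergence in law, so $\xi_t$ is independent of $(\xi^{t-1},x_1,\dots,x_{t-1})$. Sampling the $x_t$ successively from their conditional laws, we may therefore write $x_t=x_t(\omega,\xi^t)$, with a random element $\omega$ independent of $\xi$. For almost every $\omega$, the policy $x(\omega,\cdot)$ is feasible. Its expected cost is at least $v(\xi)$ and averages to $v(\xi)$, so it is optimal for almost every $\omega$. Hence

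$$
\operatorname{Var}F(x,\xi)=\mathbb E_\omega\,\sigma(x(\omega,\cdot),\xi)^2\le(\sigma^*)^2. \qquad\blacksquare
$$

A finite tree cannot have small $d_\infty$. Theorem 2.5 does not require this, but (11) can then fail (Example 3.2). For stagewise approximations, the out-of-sample standard deviation takes over.

**Theorem 2.8.** *Let $\tilde\xi_t=f_t(\xi_t)$ be $\gamma$-dominated with $d\le1/(2K\sqrt\gamma)$. Define $\tilde Q_t,\tilde{\mathcal Q}_t$ by* (3) *with $\tilde\xi_t$ in the expectation, and assume they are finite on $X_{t-1}\times O_t$ and $X_{t-1}$. Let $\hat x\in\mathcal D(\xi)$ attain the infima of this recursion along the true process $\xi$, with $\sigma(\hat x,\xi)<\infty$. Then*

$$
v(\xi)\le\mathbb EF(\hat x,\xi)\le v(\tilde\xi)+3K\sqrt\gamma\;\sigma(\hat x,\xi)\,d .
$$

**Proof.** Let $\theta_t=2K\sqrt\gamma\,\|\lambda_t\|_2$. The two assertions of Lemma 2.3 give, for any saddle function $\psi$,

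$$
|\psi\circ f_t-\psi|\le K\lambda_t\big(U|\psi|+(U|\psi|)\circ f_t\big).
$$

If $\psi\in L_2(\mu_t)$ has mean $m$, apply this to $\psi-m$. Lemma 2.2 and domination yield

$$
\Big|\int\psi\circ f_t\,d\mu_t\Big|\le|m|+\theta_t\|\psi-m\|_2\le\sqrt{1+\theta_t^2}\;\|\psi\|_2 . \tag{14}
$$

Let $\tilde v$ be the first-stage value of the recursion. As in Remark 1.1, $\tilde v\le v(\tilde\xi)$. We have $F(\hat x,\xi)=\tilde v+\sum_t\phi_t(\xi_t)$, where $\phi_t=\tilde Q_t(\hat x_{t-1},\cdot)-\tilde{\mathcal Q}_t(\hat x_{t-1})$ is a saddle function with $\int\phi_t\circ f_t\,d\mu_t=0$.

For $a\in\mathbb R$, put $Y_t=\tilde v-a+\sum_{j=2}^t\phi_j(\xi_j)$. Applying (14) to $Y_{t-1}+\phi_t$ gives $Y_{t-1}^2\le(1+\theta_t^2)\mathbb E[Y_t^2\mid\mathcal F_{t-1}]$, which is trivial when the right-hand side is infinite. With $\Pi=\prod_t(1+\theta_t^2)$, we conclude that

$$
(\tilde v-a)^2\le\Pi\;\mathbb E(F(\hat x,\xi)-a)^2\qquad\text{for all }a.
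$$

The discriminant condition for this quadratic inequality in $a$ reads

$$
\big(\tilde v-\mathbb EF(\hat x,\xi)\big)^2\le(\Pi-1)\,\sigma(\hat x,\xi)^2 .
$$

Finally, $\Pi-1\le\exp(4K^2\gamma d^2)-1\le8K^2\gamma d^2$. ∎

**Remark 2.9.** Suitable finite trees exist in the setting of Proposition 1.3(ii). In this remark, constants depend only on $s$ and $\kappa$. The primitive $\ell$ of $1/W$ that vanishes at the median maps a coordinate of $\xi_t$ to a standard Laplace variable, and $|d\log W/d\ell|\le1+\kappa$. For $N\ge2$, round $\ell$ to the nearest of $2N+1$ equidistant nodes spanning $[-2\log N,2\log N]$.

Then $\lambda_t=O(N^{-1}\log N)$ outside an event of probability at most $s/N^2$, so $d=\bar d=O(\sqrt T\,N^{-1}\log N)$. In the variable $\ell$, the operator $U$ spreads each node with bounded density over a distance of at most 1. The nodes within distance 1 of a point $\ell$ carry mass at most $\exp(2-|\ell|)$. Hence $\gamma=O(1)$.

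Let $0<\varepsilon\le1$. Once $N/\log N$ exceeds a constant multiple of $\sqrt T/\varepsilon$, Theorems 2.5 and 2.8 give

$$
0\le\mathbb EF(\hat x,\xi)-v(\xi)\le\varepsilon\big(\sigma(x^*,\xi)+\sigma(\hat x,\xi)\big).
$$

The same tree works for every program satisfying their hypotheses.

## 3. Examples

In both examples $s=1$ and the $\xi_t$ are standard Laplace variables. Proposition 1.3(ii) gives the constant scale $w=1/32$. The first example compares projection with averaging.

**Example 3.1.** Let $x_1=0$. For $t\ge2$, let $x_t=(a_t,b_t)$ have stage cost $a_t+b_t$ and constraints

$$
a_t\ge0,\qquad a_t+b_t=\xi_t+4a_{t-1}.
$$

The policy $x^*_t=(0,\xi_t)$ is optimal, and $\sigma^*=\sqrt{2(T-1)}$. Increase $\xi_2$ by a small $\tau>0$ and leave the other stages unchanged.

The class II modification of [7] projects $x^*_t$ onto the perturbed feasible set at each stage. This gives $a_2=\tau/2$ and $a_t=2a_{t-1}$, so the cost rises by $(2^{T-1}-1)\tau$. The exponential factor is thus present in the modification itself.

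The class III modification is $\bar x_t=(0,\tilde\xi_t)$. It is optimal, and the cost rises by $\tau$. For general approximations, $v(\tilde\xi)-v(\xi)=\sum_t\mathbb E(\tilde\xi_t-\xi_t)$. Therefore $\operatorname{clm}v(\xi)=\sqrt{T-1}/32=\sigma^*/(32\sqrt2)$, within a factor $\sqrt2$ of the lower bound in Theorem 2.7.

The second example shows that two of our restrictions cannot be dropped, even for $T=2$.

**Example 3.2.** (a) *The two blocks in Assumption 1.* If the same coordinate may enter the cost and the right-hand side, then

$$
Q_2(z)=\min\{y:y\ge1,\ y\ge\pm z/\tau\}+\min_{|y'|\le1}zy'/\tau=\max\{0,1-|z|/\tau\}
$$

is a recourse function. Let $f_2$ map $[-\tau,\tau]$ to $\tau$ and fix all other points. The perturbed optimal cost is identically zero. As $\tau\to0$, we have $d_\infty=O(\tau)$, while $v(\xi)$, $\sigma^*$ and $d$ have exact orders $\tau$, $\tau^{1/2}$ and $\tau^{3/2}$. So (12) fails for every constant.

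(b) *The bound on $d_\infty$ in Theorem 2.6.* Take the tree of Remark 2.9, whose largest node is $r=2\log N$, and the program

$$
\min_{0\le x\le1}\ -x+4\exp(r)\,\mathbb E\max\{0,x(\xi_2-r)\}.
$$

Under $\xi$ the objective equals $x$, and under $\tilde\xi$ it equals $-x$. Thus $v(\xi)=0$ and $v(\tilde\xi)=-1$. Both optimal costs are deterministic, and $d\to0$ as $N\to\infty$. Hence neither (11) nor (12) extends to dominated finite trees, which is why Theorem 2.8 uses the out-of-sample cost.

## References

[1] D. Bartl, J. Wiesel, Sensitivity of multiperiod optimization problems with respect to the adapted Wasserstein distance, SIAM J. Financial Math. 14 (2023) 704–720.

[2] M. Csörgő, P. Révész, Strong approximations of the quantile process, Ann. Statist. 6 (1978) 882–894.

[3] L.C. Evans, R.F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, 1992.

[4] K. Frauendorfer, Barycentric scenario trees in convex multistage stochastic programming, Math. Program. 75 (1996) 277–293.

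[5] J. Gotoh, M.J. Kim, A.E.B. Lim, Worst-case sensitivity, arXiv:2010.10794, 2020.

[6] H. Heitsch, W. Römisch, C. Strugarek, Stability of multistage stochastic programs, SIAM J. Optim. 17 (2006) 511–525.

[7] J. Jiang, Z. Chen, Quantitative stability of multistage stochastic programs via calm modifications, Oper. Res. Lett. 46 (2018) 543–547.

[8] C. Küchler, On stability of multistage stochastic programs, SIAM J. Optim. 19 (2008) 952–968.

[9] D. Kuhn, Aggregation and discretization in multistage stochastic programming, Math. Program. 113 (2008) 61–94.

[10] H. Lam, Robust sensitivity analysis for stochastic systems, Math. Oper. Res. 41 (2016) 1248–1275.

[11] G.Ch. Pflug, A. Pichler, A distance for multistage stochastic optimization models, SIAM J. Optim. 22 (2012) 1–23.

[12] G.Ch. Pflug, A. Pichler, Approximation of multistage stochastic processes, arXiv:2611.35763, 2026.

[13] R.T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

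[14] Z. Yang, Z. Chen, H. Xu, Stability analysis of an integrated multistage stochastic programming and Markov decision process problem, arXiv:2509.22194, 2025.
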